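# Optimal Signal Strength for the Ratio Information Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The ratio information criterion (RIC) chooses the feature subspaces in random subspace ensemble (RaSE) classification. Its known consistency requires the population gap $\Delta$ between the signal set and any incomplete subspace to dominate $\sqrt{\log p/n}$ times a power of the maximal subspace size $D$. We show that the right scale is $\log p/n$. In smooth parametric models, screening consistency and weak consistency hold at this scale, up to powers of $D$ and a logarithmic factor, when competing subspaces are evaluated under a common fit. This leaves RIC unchanged in the standard examples, and it cannot be omitted in general. For quadratic discriminant analysis with $p^*$ signals, distance $\rho$ between the class means and $n\gtrsim D\log p$, we determine the thresholds up to constants. RIC is weakly consistent once $n\Delta\gtrsim(1+\rho^2)\log p+p^*$, and this order is sharp for RIC. A bias-corrected RIC succeeds once $n\Delta\gtrsim(1+\rho^2)\log p+\sqrt{p^*\log p}$, without knowledge of $p^*$ or $\rho$. We prove that this order is minimax optimal.

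## 1. Introduction

Subspace ensembles build a classifier from many learners, each trained on a few features (Ho, 1998). When the signals are sparse, most subspaces are useless, and the ensemble depends on a rule for recognizing the good ones. Building on Cannings and Samworth (2017), Tian and Feng (2021) introduced RaSE together with such a rule, RIC. Their central theorem says that RIC prefers every subspace containing the signals to every subspace missing one, and that with a suitable penalty it is minimized by the signal set. It requires $\Delta\gg D^{\kappa}\sqrt{\log p/n}$ for a model-dependent $\kappa$. Later work extended RaSE to several base classifiers (Zhu and Feng, 2021) and to variable screening (Tian and Feng, 2023). The screening theory again starts from a uniform bound on the estimation error of the criterion.

Feature selection has also been studied for particular Gaussian models. For linear discriminant analysis (LDA), Kolar and Liu (2015) analyzed sparse discriminant analysis and exhaustive search, and proved lower bounds at the scale $\log p/n$. For quadratic discriminant analysis (QDA), Zhang and Wang (2011) established the consistency of a BIC. Jiang and Liu (2014) proved that a stepwise likelihood-ratio procedure detects gaps of order $n^{-\kappa}$ when $p=O(n^{\varrho})$ and $2\varrho+2\kappa<1$, and Li and Liu (2019) used the extended BIC of a logistic model. Jiang et al. (2018) and Wang and Wang (2026) obtained selection consistency under irrepresentability conditions. Cai and Zhang (2021) derived minimax rates for estimation and classification. We are not aware of matching upper and lower bounds for recovering the QDA signal set with general covariance matrices.

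Our starting point is that selection depends only on differences of the criterion. For nested subspaces, the population difference is a conditional Kullback–Leibler divergence. Since this is nonnegative, its first-order estimation error is small whenever the divergence itself is small. We obtain three results from this observation.

1. In the general consistency theorem, the signal condition improves from the scale $\sqrt{\log p/n}$ to the scale $\log p/n$. We add one smoothness condition, remove two of the original conditions and weaken two others.
2. For QDA, under the original assumptions and with RIC unchanged, the requirement on the squared minimal signal for weak consistency falls from $D^4\sqrt{\log p/n}$ to $p^*\log p/n$.
3. We find the minimax threshold for recovering the QDA signal set. RIC misses it when $p^*\gg(1+\rho^2)\log p$, and a closed-form correction attains it.

Section 2 defines the criteria, and Section 3 states the upper and lower bounds. Section 4 comments on their use in RaSE, and Section 5 concludes. The proofs are in Appendix A.

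## 2. Methodology

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\mathbb R^p\times\{0,1\}$, where $p\ge3$. The probabilities $\pi_r=\mathbb P(y=r)\in(0,1)$ are fixed. The class densities $f^{(0)},f^{(1)}$ have a common support, and $f^{(r)}_S$ is the marginal density on $S\subseteq\{1,\dots,p\}$. We write $\mathbb E_r$ for expectation under $f^{(r)}$, $n_r$ for the number of observations in class $r$, and $\hat\pi_r=n_r/n$. Throughout, $q=1-r$.

A set $S$ is *discriminative* if $y$ and $x_{S^c}$ are independent given $x_S$. As in Tian and Feng (2021), we assume that one discriminative set $S^*$ is contained in all others. This is automatic for nondegenerate Gaussian classes. We assume $1\le p^*=|S^*|\le D\le p$, and call $S$ a *candidate* if $|S|\le D$.

### 2.1 Ratio Information Criterion (RIC)

Define
$$K_r(S)=2\,\mathrm{KL}(f_S^{(r)}\|f_S^{(q)}),\qquad \mathrm{RIC}(S)=-\sum_r\pi_rK_r(S),$$
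with $K_r(\emptyset)=0$, and put
$$g(S)=\mathrm{RIC}(S)-\mathrm{RIC}(S^*),\qquad \Delta=\min_{S\not\supseteq S^*,\ |S|\le D}g(S).$$
The density ratio $f_S^{(0)}/f_S^{(1)}$ is the same for all $S\supseteq S^*$. Hence $g$ vanishes on these sets, and it is positive on all others (Tian and Feng, 2021, Sections 2.2 and 3.2).

Suppose the densities belong to a parametric family with true parameter $\theta$. The marginals on $S$ depend on a subvector $\theta_S$, which is part of $\theta_T$ when $S\subseteq T$. Let $\hat\theta_S$ be the maximum likelihood estimator (MLE) computed from the features in $S$. For a parameter value $\vartheta$, let
$$L_S(x;\vartheta)=\log\frac{f_S^{(0)}(x_S;\vartheta)}{f_S^{(1)}(x_S;\vartheta)},\qquad \widehat{\mathrm{RIC}}(S;\vartheta)=-\frac2n\sum_{i=1}^n(-1)^{y_i}L_S(x_i;\vartheta).$$
The criterion of Tian and Feng is
$$\mathrm{RIC}_n(S)=\widehat{\mathrm{RIC}}(S;\hat\theta_S)+c_n\deg(S).$$
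Here $c_n\ge0$, and $\deg(S)$ is a nonnegative integer that increases strictly under inclusion.

We say that a criterion *screens* if it strictly prefers each candidate containing $S^*$ to each candidate not containing $S^*$. It *selects* $S^*$ if it strictly prefers $S^*$ to every other candidate. Screening consistency and weak consistency follow when the respective events have probability tending to one.

### 2.2 Paired Comparison

If some parameters are shared among features, two subspaces estimate them differently, and this adds noise to their comparison. We therefore fit once on the union:
$$\mathrm{RIC}_n(S\mid S')=\widehat{\mathrm{RIC}}(S;\hat\theta_{S\cup S'})+c_n\deg(S).$$
*Paired RIC* prefers $S$ to $S'$ if $\mathrm{RIC}_n(S\mid S')<\mathrm{RIC}_n(S'\mid S)$.

Call the MLE *projective* if $\hat\theta_S$ is a subvector of $\hat\theta_T$ whenever $S\subseteq T$. Paired RIC then coincides with RIC. The MLE is projective in the LDA, QDA and independent Gamma models, the three parametric models used by Tian and Feng (2021).

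### 2.3 Bias-Corrected RIC for QDA

Let $f^{(r)}=N(\mu^{(r)},\Sigma^{(r)})$, $\Omega^{(r)}=(\Sigma^{(r)})^{-1}$ and $\delta=\mu^{(1)}-\mu^{(0)}$. Hats denote MLEs. For $|S|=d$, put
$$Q_r(S)=\mathrm{Tr}\big[(\hat\Sigma^{(q)}_{S,S})^{-1}\hat\Sigma^{(r)}_{S,S}\big]+\hat\delta_S^T(\hat\Sigma^{(q)}_{S,S})^{-1}\hat\delta_S,\qquad \hat K_r(S)=Q_r(S)-d+\log\frac{|\hat\Sigma^{(q)}_{S,S}|}{|\hat\Sigma^{(r)}_{S,S}|}.$$
Then $\mathrm{RIC}_n(S)=-\sum_r\hat\pi_r\hat K_r(S)+c_n\{d(d+3)/2+1\}$.

The bias of $\hat K_r(S)$ depends on the unknown covariance matrices, so a deterministic penalty cannot cancel it. We remove its leading part by setting
$$\tilde K_r(S)=\hat K_r(S)-\frac{d}{n_q}Q_r(S)+\sum_{i=1}^d\log\frac{1-i/n_r}{1-i/n_q}.$$
This follows the tradition of the corrected Mahalanobis distance (Lachenbruch and Mickey, 1968) and the corrected AIC (Hurvich and Tsai, 1989).

**Definition 1.** Let $\hat\rho^2$ be the sum of the $D$ largest values of $\hat\delta_j^2$. For a constant $\lambda>0$, the corrected RIC is
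$$\mathrm{RICc}_n(S)=-\sum_r\hat\pi_r\tilde K_r(S)+\frac{\lambda|S|}{n}\Big\{(1+\hat\rho^2)\log p+\sqrt{|S|\log p}\Big\}.$$

## 3. Theoretical Studies

The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\pi_0$ and on the constants in the relevant assumption. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. A variable $Z$ is *sub-exponential with scale $R$* if $\mathbb E\exp(|Z-\mathbb EZ|/R)\le2$.

### 3.1 General Parametric Models

**Assumption 1.** There are constants $\kappa_1,\kappa_2,\kappa_3,\kappa_5\ge0$ and $\zeta>0$ such that, for all $|T|\le2D$ and $r,r'\in\{0,1\}$, the ball $\mathcal B_T=\{\vartheta:\|\vartheta-\theta_T\|_2\le\zeta\}$ lies in the parameter space and the following conditions hold.

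(i) $\dim\theta_T\le CD^{\kappa_1}$.

(ii) For a sample of any size $N$ from $f^{(r)}$, with probability at least $1-Ce^{-cN}$,
$$\sup_{\vartheta\in\mathcal B_T}\Big\|\frac1N\sum_{i=1}^N\nabla^2L_T(x_i;\vartheta)\Big\|_{\max}\le CD^{\kappa_2}.$$

(iii) Under $f^{(r)}$, the coordinates of $\nabla L_T(x;\theta_T)$ are sub-exponential with scale $CD^{\kappa_3}$, and $L_T(x;\theta_T)$ is sub-exponential with scale $CD^{\kappa_5}$.

(iv) $\mathbb P(\|\hat\theta_T-\theta_T\|_\infty>t)\le CD^{\kappa_1}e^{-cnt^2}$ for $0<t\le c$.

(v) The function $\vartheta\mapsto\mathbb E_r\log f_T^{(r')}(x_T;\vartheta)$ is twice continuously differentiable on $\mathcal B_T$. Its gradient may be taken under the expectation, and its second derivatives are bounded by $CD^{\kappa_2}$.

**Remark 1.** Conditions (i)–(iv) come from Assumption 3 of Tian and Feng (2021), whose names for the exponents we keep. We impose them up to size $2D$ instead of $D$, and we relax sub-Gaussian tails to sub-exponential ones. We drop their bound on the divergences and their bound $D^{\kappa_4}$ on $\mathbb E_r\nabla L_T$.

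Condition (v) is the addition. It is the population version of (ii) for each log-density separately. For a Gaussian density with parameters $(\mu,\Sigma)$, the function in (v) equals, up to an additive constant,
$$-\tfrac12\log|\Sigma|-\tfrac12\mathrm{Tr}\big[\Sigma^{-1}\{\Sigma_{T,T}^{(r)}+(\mu_T^{(r)}-\mu)(\mu_T^{(r)}-\mu)^T\}\big].$$
Thus (v) holds with $\kappa_2=1$ when the covariance eigenvalues are bounded below and the entries of $\Sigma^{(r)}$ and $\delta$ are bounded, as in their LDA and QDA assumptions.

Let $\epsilon_n=\sqrt{D\log p/n}$, and define
$$\psi_*=\epsilon_n^2\max\big\{D^{2\kappa_1+\kappa_2},\ D^{\kappa_1+\kappa_3},\ D^{\kappa_5}\log(1/\epsilon_n)\big\}.$$

**Theorem 1 (Fast consistency of RIC).** Suppose Assumption 1 holds and $\psi_*\to0$. For large $n$, the following statements hold with probability at least $1-Cp^{-2}$.

(i) If $\Delta\ge C\psi_*$ and $c_n\max_{|S|\le D}\deg(S)\le\Delta/8$, then paired RIC screens.

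(ii) If $c_n\ge C\psi_*$ and $c_n\deg(S^*)\le\Delta/8$, then paired RIC selects $S^*$.

When the MLE is projective, both statements hold for RIC itself.

The theorem of Tian and Feng (2021) requires $\Delta\gg\psi$, and also $c_n\gg\psi$ for weak consistency, where
$$\psi\asymp\epsilon_n\max\big\{D^{2\kappa_1+\kappa_2}\epsilon_n,\ D^{\kappa_1+\kappa_3},\ D^{\kappa_1+\kappa_4},\ D^{\kappa_5}\big\}.$$
A term-by-term comparison gives $\psi_*\lesssim\psi$. If $\kappa_2\le2\kappa_4$, as in their LDA example, or if $D$ is bounded, then $\psi_*\lesssim\psi^2\log(1/\epsilon_n)$. For bounded $D\ge2$, Theorem 4 below shows that $\psi_*$ is optimal up to this logarithmic factor.

Without projectivity, the unpaired criterion can fail throughout the range between the two scales.

**Proposition 1.** Fit the model $f^{(r)}=N(\mu^{(r)},\sigma^2I_p)$ with unknown means and variance. Let $D=2$, and let the true values be $\sigma=1$ and $\delta=(1,\gamma,0,\dots,0)^T$ with $0<\gamma\le1$. Then Assumption 1 holds and $\Delta=\gamma^2$. If $p\to\infty$, $\log p=o(n)$ and $\Delta=o(\sqrt{\log p/n})$, then for every $c_n$,
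$$\mathbb P\Big(\min_{j\ge3}\mathrm{RIC}_n(\{1,j\})<\mathrm{RIC}_n(S^*)\Big)\to1.$$

### 3.2 Quadratic Discriminant Analysis (QDA)

A direct analysis of QDA removes both the logarithmic factor and the dependence on $D$ from the signal condition for weak consistency.

**Assumption 2 (QDA model).** The classes are Gaussian, and:

(i) the eigenvalues of $\Sigma^{(0)}$ and $\Sigma^{(1)}$ lie in $[m,M]$, where $0<m\le M<\infty$ are constants;

(ii) $n\ge C_0D\log p$ for a sufficiently large constant $C_0=C_0(m,M,\pi_0)$.

No sparsity or irrepresentability is imposed on either covariance matrix, and $\rho=\|\delta\|_2$ is arbitrary. We first express the gap through the model parameters. Put
$$\gamma_j^2=\sum_{i=1}^p(\Omega^{(1)}-\Omega^{(0)})_{ji}^2+(\Omega^{(0)}\delta)_j^2+(\Omega^{(1)}\delta)_j^2.$$

**Proposition 2.** Under Assumption 2(i), every $S$ satisfies $g(S)\asymp\sum_{j\in S^*\setminus S}\gamma_j^2$. Consequently,
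$$\Delta\asymp\min_{j\in S^*}\gamma_j^2,\qquad g(S)\ge c\,|S^*\setminus S|\,\Delta.$$
Moreover, $\rho\le(M/m)\|\delta_{S^*}\|_2$.

The two rates that govern the problem are
$$\bar w(d)=\frac{(1+\rho^2)\log p+d}{n},\qquad w(d)=\frac{(1+\rho^2)\log p+\sqrt{d\log p}}{n}.$$

**Theorem 2 (QDA consistency of RIC).** Under Assumption 2, the following statements hold with probability at least $1-Cp^{-2}$.

(i) If $\Delta\ge C\{D\bar w(D)+D^2c_n\}$, then RIC screens.

(ii) If $p^*c_n\ge C\bar w(p^*)$ and $\Delta\ge Cp^*c_n$, then RIC selects $S^*$.

**Remark 2.** The QDA theorem of Tian and Feng (2021) assumes Assumption 2(i) and bounded $\|\delta\|_\infty$, so $\rho^2\lesssim p^*$ by Proposition 2. It measures the signal by two numbers. The first, $\gamma_l$, is the smallest nonzero absolute entry of $\Omega^{(1)}\mu^{(1)}-\Omega^{(0)}\mu^{(0)}$. The second, $\gamma_q$, is the smallest maximum norm of a nonzero row of $\Omega^{(1)}-\Omega^{(0)}$.

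Take $j\in S^*$. If row $j$ is nonzero, then $\gamma_j\ge\gamma_q$. Otherwise $(\Omega^{(0)}\delta)_j=(\Omega^{(1)}\mu^{(1)}-\Omega^{(0)}\mu^{(0)})_j\neq0$, so $\gamma_j\ge\gamma_l$. Thus $\Delta\gtrsim\gamma^2$ for $\gamma=\min(\gamma_l,\gamma_q)$. Taking $c_n=C\log p/n$ gives the following comparison.

| Requirement | Tian and Feng (2021) | Theorem 2 |
|---|---|---|
| Sample size | $n\gg D^4\log p$ | $n\gtrsim D\log p$ |
| Screening consistency | $\gamma^2\gg D^2\sqrt{\log p/n}$ | $\gamma^2\gtrsim D^2\log p/n$ |
| Weak consistency | $\gamma^2\gg D^4\sqrt{\log p/n}$ | $\gamma^2\gtrsim p^*\log p/n$ |

**Theorem 3 (QDA consistency of RICc).** Under Assumption 2, there is a constant $\lambda_0=\lambda_0(m,M,\pi_0)\ge1$ such that, for $\lambda\ge\lambda_0$, the following statements hold with probability at least $1-Cp^{-2}$.

(i) If $\Delta\ge C\lambda Dw(D)$, then RICc screens.

(ii) If $\Delta\ge C\lambda w(p^*)$, then RICc selects $S^*$.

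### 3.3 Lower Bounds

Let $\Theta(s,\rho,t)$ be the class of QDA models with covariance eigenvalues in $[1/2,4]$, $p^*=s$, $\|\delta\|_2=\rho$ and $\Delta\ge t$.

**Theorem 4 (Minimax lower bound).** Let $2\le s\le\min(D,p/2)$, $n\ge s\log p$ and $\rho\ge0$. There is $c=c(\pi_0)>0$ such that every estimator $\hat S$ satisfies
$$\inf_{\Theta(s,\rho,\,cw(s))}\mathbb P(\hat S=S^*)\le2p^{-1/4}.$$

Theorems 3 and 4 identify $w(p^*)$ as the minimax threshold for $\Delta$ when $n\gtrsim D\log p$. The combination $\log p+\sqrt{d\log p}$ is familiar from selection among independent Gaussian groups of size $d$ (Butucea et al., 2023). Here no groups are given in advance. Their role is played by the differences between the two classes in the regression of a feature on the other signals.

The next result shows that the bias correction is needed.

**Proposition 3.** Let $\pi_0=1/2$, $s<D$, $s\to\infty$, $s=o(n)$ and $\rho^2=o(s)$. For every deterministic sequence $c_n$,
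$$\inf_{\Theta(s,\rho,\,s/(3n))}\mathbb P\Big(\mathrm{RIC}_n(S^*)=\min_{|S|\le D}\mathrm{RIC}_n(S)\Big)\to0.$$

The rates $\bar w(s)$ and $w(s)$ differ in order only when $s\gg(1+\rho^2)\log p$, and then $\bar w(s)\asymp s/n$. For balanced classes and $D>p^*$, Theorem 4 and Proposition 3 therefore show that $\bar w(p^*)$ is the exact order required by the uncorrected criterion.

## 4. Computational and Practical Issues

For each weak learner, RaSE draws $B_2$ independent candidates and keeps one of them, $S_{1*}$. With paired RIC, we scan the list once and replace the current subspace whenever the next one is preferred to it. This takes $B_2-1$ fits on at most $2D$ features each. RICc uses the same traces and determinants as RIC, and $\hat\rho$ is computed only once.

On the screening event, the scan holds a subspace containing $S^*$ from the first time it meets one. This gives the following consequence.

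**Corollary 1.** Let $p_{S^*}$ be the probability that one random candidate contains $S^*$. Under the conditions of part (i) of Theorem 1, 2 or 3, RaSE with the corresponding criterion satisfies
$$\mathbb P(S_{1*}\not\supseteq S^*)\le Cp^{-2}+(1-p_{S^*})^{B_2}.$$

This probability is the only term through which the criterion enters the general misclassification bound of Tian and Feng (2021, Section 3.3). Their recommended choice $D\asymp\sqrt n$ is excluded by their QDA theorem, whereas Assumption 2 permits it whenever $\log p\le c\sqrt n$.

## 5. Discussion

### 5.1 Summary

RIC distinguishes subspaces at a much finer scale than the accuracy with which its individual values are estimated. In smooth parametric models, paired comparison lowers the signal condition to the scale $\log p/n$. In QDA, the threshold is $\bar w(p^*)$ for RIC and $w(p^*)$ for the best possible rule, and RICc attains the latter.

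### 5.2 Future Work

Our thresholds are sharp in order, and the optimal constants remain open. The constant $\lambda_0$ depends on the eigenvalue bounds, so a data-driven calibration would be useful. The lower bound involves a dense row of $\Omega^{(1)}-\Omega^{(0)}$, and smaller gaps may suffice under the additional structure considered by Jiang et al. (2018). Finally, our results concern the criterion. They do not reduce the number of random subspaces needed to encounter $S^*$.

## Appendix A. Main Proofs

We repeatedly use two facts. There are at most $(p+1)^{2D}\le p^{3D}$ sets of size at most $2D$. By Hoeffding's inequality, $n_r\ge n\pi_r/2$ for both $r$ with probability at least $1-2e^{-cn}$.

### A.1 Proof of Theorem 1

We begin with a one-sided bound for log-likelihood ratios. Controlling their fluctuations by their means after truncation is a classical idea; see Wong and Shen (1995).

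**Lemma 1.** Let $Z$ be sub-exponential with scale $R\ge1$, with mean $\mu\in[0,R]$ and $\mathbb Ee^{-Z}\le1$. Let $\bar Z$ be the average of $N$ independent copies. For $0<\epsilon\le1/e$ and $t>0$, with probability at least $1-e^{-t}$,
$$\bar Z\ge\tfrac34\mu-2R\epsilon^2-10R\log(1/\epsilon)\,t/N.$$

*Proof of Lemma 1.* Put $u=R\{1+2\log(1/\epsilon)\}$ and $Y=\min(Z,u)$. Integrating the tail of $Z$ gives
$$\mu-\mathbb EY\le\int_{u-R}^\infty2e^{-z/R}dz=2R\epsilon^2.$$
Let $F(z)=e^{-z}-1+z$. Then $\mathbb EF(Y)\le\mathbb EF(Z)\le\mu$. For $0\le\omega\le1$ and $z\le u$, we have
$$F(\omega z)\le\omega^2(1+u/2)F(z).$$
For $z\le0$ this follows from the power series of $F$. For $z\ge0$ it follows from $z^2/(2+z)\le F(z)\le z^2/2$.

Taking $\omega=1/(4+2u)$, we obtain
$$\mathbb Ee^{-\omega Y}=1-\omega\mathbb EY+\mathbb EF(\omega Y)\le\exp\{-\omega(\tfrac34\mu-2R\epsilon^2)\}.$$
Markov's inequality proves the claim, since $Z\ge Y$ and $1/\omega\le10R\log(1/\epsilon)$. ∎

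**Lemma 2.** Under the conditions of Theorem 1, with probability at least $1-Cp^{-2}$, all $S\subseteq T$ with $T\supseteq S^*$ and $|T|\le2D$ satisfy
$$\widehat{\mathrm{RIC}}(S;\hat\theta_T)-\widehat{\mathrm{RIC}}(T;\hat\theta_T)\ge g(S)/4-C\psi_*.\tag{1}$$
If $S\supseteq S^*$, the left side is also at most $C\psi_*$.

*Proof of Lemma 2.* Write $\hat{\mathbb E}_r$ for the sample average in class $r$, and $f_{T|S}^{(r)}=f_T^{(r)}/f_S^{(r)}$. Define
$$\ell_r(x;\vartheta)=(-1)^r\{L_T(x;\vartheta)-L_S(x;\vartheta)\}=\log\frac{f^{(r)}_{T|S}(x;\vartheta)}{f^{(q)}_{T|S}(x;\vartheta)},\qquad g_r=\mathbb E_r\ell_r(x;\theta_T).$$
Then $g_r\ge0$ and $g(S)=2\sum_r\pi_rg_r$. The left side of (1) equals $2\sum_r\hat\pi_r\hat{\mathbb E}_r\ell_r(x;\hat\theta_T)$.

*Step 1: expansion.* Put $h=\hat\theta_T-\theta_T$. The condition $\psi_*\to0$ implies $D^{\kappa_1}\epsilon_n\to0$. Apply conditions (i)–(iv), Bernstein's inequality and a union bound over all sets of size at most $2D$. With probability at least $1-Cp^{-2}$, we have $\hat\pi_r\ge\pi_r/2$, the Hessian bound in (ii) holds in both classes, and
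$$\|h\|_1\le CD^{\kappa_1}\epsilon_n\le\zeta/4,\qquad\|(\hat{\mathbb E}_r-\mathbb E_r)\nabla\ell_r(x;\theta_T)\|_\infty\le CD^{\kappa_3}\epsilon_n.$$
Taylor's formula then gives
$$\big|\hat{\mathbb E}_r\ell_r(x;\hat\theta_T)-\hat{\mathbb E}_r\ell_r(x;\theta_T)-h^T\mathbb E_r\nabla\ell_r(x;\theta_T)\big|\le C\psi_*.\tag{2}$$

*Step 2: the linear term.* We use the argument behind Glaeser's (1963) inequality for nonnegative functions. For $r'\in\{0,1\}$, let
$$\Phi_{r'}(\vartheta)=\mathbb E_r\log\frac{f^{(r)}_{T|S}(x;\theta_T)}{f^{(r')}_{T|S}(x;\vartheta)}.$$
Both functions are averaged Kullback–Leibler divergences, so they are nonnegative. By (v), their second derivatives are bounded by $CD^{\kappa_2}$. Moreover,
$$\mathbb E_r\ell_r(x;\vartheta)=\Phi_q(\vartheta)-\Phi_r(\vartheta),\qquad\Phi_r(\theta_T)=0,\qquad\Phi_q(\theta_T)=g_r.$$
In particular $\nabla\Phi_r(\theta_T)=0$. For either sign,
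$$0\le\Phi_q(\theta_T\pm4h)\le g_r\pm4h^T\nabla\Phi_q(\theta_T)+CD^{\kappa_2}\|h\|_1^2.$$
It follows that
$$|h^T\mathbb E_r\nabla\ell_r(x;\theta_T)|\le g_r/4+C\psi_*.\tag{3}$$

*Step 3: the constant term.* The variable $Z=\ell_r(x;\theta_T)$ does not depend on the choice of $T\supseteq S^*$, and it is zero if $S\supseteq S^*$. Under $f^{(r)}$ it is sub-exponential with scale $R=CD^{\kappa_5}\ge1$. As a conditional log-density ratio, it satisfies $\mathbb E_re^{-Z}\le1$.

Condition on the labels. If $g_r\le R$, apply Lemma 1 with $\epsilon=\epsilon_n$ and $t=5D\log p$. If $g_r>R$, Bernstein's inequality gives $|\hat{\mathbb E}_rZ-g_r|\le CR\epsilon_n\le g_r/4$, except with probability $2p^{-5D}$. After a union bound, with probability at least $1-Cp^{-2}$, all $S$ and $r$ satisfy
$$\hat{\mathbb E}_r\ell_r(x;\theta_T)\ge\tfrac34g_r-C\psi_*.\tag{4}$$

Inequalities (2)–(4) give $\hat{\mathbb E}_r\ell_r(x;\hat\theta_T)\ge g_r/2-C\psi_*$, which implies (1). If $S\supseteq S^*$, then $Z=g_r=0$, and (2) and (3) give the upper bound. ∎

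To prove the theorem, take candidates $S\supseteq S^*$ and $S'$. Apply Lemma 2 to both, with $T=S\cup S'$:
$$\mathrm{RIC}_n(S'\mid S)-\mathrm{RIC}_n(S\mid S')\ge g(S')/4-C\psi_*+c_n\{\deg(S')-\deg(S)\}.$$
In part (i), the right side is at least $\Delta/8-C\psi_*>0$ for $S'\not\supseteq S^*$. In part (ii), take $S=S^*$. The same bound applies to $S'\not\supseteq S^*$, because $\Delta\ge8c_n$. For $S'\supsetneq S^*$, the right side is at least $c_n-C\psi_*>0$. ∎

### A.2 Proof of Proposition 1

On at most four features, the model is a Gaussian family of bounded dimension, with unit variance and bounded mean difference. Assumption 1 therefore holds. Also $\mathrm{RIC}(S)=-\|\delta_S\|_2^2$, so $\Delta=\gamma^2$.

Condition on labels with $n_r\ge n\pi_r/2$. The pooled variance estimates $v_j$ of the individual features are independent $\chi^2_{n-2}/n$ variables. All pairs receive the same penalty, and the unpenalized criterion of $\{1,j\}$ is
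$$-2(\hat\delta_1^2+\hat\delta_j^2)/(v_1+v_j).$$
Put $t=\sqrt{\log p/(2n)}$. Since $n^{-1/2}=o(t)$ and $\gamma^2=o(t)$, the value at $j=2$ is $-1+o_p(t)$.

The event $\{\|z\|_2^2\le n(1-t)\}$ has probability at least $1/2$ under $N(0,(1-t)I_{n-2})$. The density of this law with respect to $N(0,I_{n-2})$ has second moment $(1-t^2)^{-(n-2)/2}$. By the Cauchy–Schwarz inequality, for large $n$,
$$\mathbb P(v_j\le1-t)\ge\tfrac14(1-t^2)^{n/2}\ge\tfrac14p^{-1/2}.$$
With probability tending to one, some $j\ge3$ thus has $v_j\le1-t$. Its unpenalized criterion is at most $-1-t/2+o_p(t)$. ∎

### A.3 Proof of Proposition 2

Let $\varphi(t)=t-1-\log t$. On compact subsets of $(0,\infty)$ we have $\varphi(t)\asymp(t-1)^2$.

Put $A=S^c$. In class $r$, the law of $x_A$ given $x_S$ is Gaussian with some mean $\eta_r(x_S)$. Its precision matrix $\Lambda_r$ is the $A\times A$ block of $\Omega^{(r)}$, so its eigenvalues lie in $[1/M,1/m]$. Let $t_i$ be the eigenvalues of $\Lambda_r^{-1/2}\Lambda_q\Lambda_r^{-1/2}$. Since $K_r(S^*)=K_r(\{1,\dots,p\})$, the chain rule gives
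$$K_r(S^*)-K_r(S)=\mathbb E_r(\eta_r-\eta_q)^T\Lambda_q(\eta_r-\eta_q)+\sum_i\varphi(t_i)\asymp\mathbb E_r\|\eta_r-\eta_q\|_2^2+\|\Lambda_q-\Lambda_r\|_F^2.$$

The gradient of $\log(f^{(r)}/f^{(q)})$ with respect to $x_A$ is
$$(\Lambda_q-\Lambda_r)(x_A-\eta_r)+\Lambda_q(\eta_r-\eta_q).$$
Under $f^{(r)}$, the first term has mean zero given $x_S$. The mean squared norm of the gradient therefore has the same order as $K_r(S^*)-K_r(S)$. The same gradient is the $A$-subvector of
$$(\Omega^{(q)}-\Omega^{(r)})(x-\mu^{(r)})+\Omega^{(q)}(\mu^{(r)}-\mu^{(q)}).$$
Computing its mean squared norm from this expression and summing over $r$, we get $g(S)\asymp\sum_{j\notin S}\gamma_j^2$.

Taking $S=S^*$ shows that $\gamma_j=0$ outside $S^*$. Taking $S=S^*\setminus\{j\}$ shows that $\Delta\le C\gamma_j^2$ for $j\in S^*$. The claims about $g$ and $\Delta$ follow.

Finally, the conditional law of $x$ given $x_{S^*}$ is the same in both classes. Hence $\delta=\Sigma^{(0)}_{\cdot,S^*}(\Sigma^{(0)}_{S^*,S^*})^{-1}\delta_{S^*}$, which gives the bound on $\rho$. ∎

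### A.4 Proofs of Theorems 2 and 3

Write $s=p^*$, and condition on labels with $n_r\ge n\pi_r/2$. For a set $S$, put $z=(1,x_S^T)^T$ and $G_r=\mathbb E_rzz^T$. Let $\hat G_r$ be the average of $zz^T$ over class $r$. Let $\mathcal E$ be the event that
$$0.9\,G_r\preceq\hat G_r\preceq1.1\,G_r\qquad\text{for both }r\text{ and all }|S|\le2D.$$

We use two published inequalities.

* If an $N\times d$ matrix has independent isotropic rows with bounded sub-Gaussian norm, its singular values lie within $C\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-ct^2}$ (Vershynin, 2012, Theorem 5.39).
* If $\xi\sim N(0,\Gamma)$, then $|\|\xi\|_2^2-\mathrm{Tr}\,\Gamma|\le2\|\Gamma\|_F\sqrt u+2\|\Gamma\|_2u$ with probability at least $1-2e^{-u}$ (Laurent and Massart, 2000, Lemma 1).

Apply the first to the vectors $(1,(\Sigma^{(r)}_{S,S})^{-1/2}(x_S-\mu_S^{(r)}))$. A union bound and Assumption 2(ii) give $\mathbb P(\mathcal E^c)\le Cp^{-2}$.

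On $\mathcal E$, the whitened sample means have norm at most $0.1$. Thus $\|\hat\delta_S-\delta_S\|_2\le C$ for all candidates, and $\|\delta_{S^*}\|_2-C\le\hat\rho\le\rho+C$. By Proposition 2,
$$1+\hat\rho^2\asymp1+\rho^2.\tag{5}$$

**Adding one feature.** We use within-class regressions, as Jiang and Liu (2014) did for the likelihood-ratio statistic. Fix $r$, a set $S$ of size $d<2D$ and $j\notin S$. Put $T=S\cup\{j\}$.

For each class $r'$, let $\beta_{r'}$ and $\sigma_{r'}^2\in[m,M]$ be the coefficient vector and residual variance in the regression of $x_j$ on $z$. Let $\hat\beta_{r'}$ and $\hat\sigma_{r'}^2$ be their MLEs. Define
$$\tau=\frac{\sigma_r^2}{\sigma_q^2},\qquad\nu_{r'}=n_{r'}-d-1,\qquad W_{r'}=\frac{\hat\sigma_{r'}^2}{\sigma_{r'}^2},\qquad V_{r'}=\frac{n_{r'}}{\nu_{r'}}W_{r'},$$
$$v=\frac{\hat G_r^{1/2}(\beta_r-\beta_q)}{\sigma_q},\qquad \xi=\frac{\hat G_r^{1/2}(\hat\beta_r-\hat\beta_q)}{\sigma_q}-v,\qquad X=\|v+\xi\|_2^2.$$
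Let $\mathcal F_S$ be generated by the labels and the observed features in $S$. Given $\mathcal F_S$, normal regression theory gives $V_{r'}\sim\chi^2_{\nu_{r'}}/\nu_{r'}$ and $\xi\sim N(0,\Gamma)$, where
$$\Gamma=\frac{\tau}{n_r}I_{d+1}+\frac1{n_q}\hat G_r^{1/2}\hat G_q^{-1}\hat G_r^{1/2},\qquad\mathrm{Tr}\,\Gamma=\frac{\tau(d+1)}{n_r}+\frac{1+Q_r(S)}{n_q}.\tag{6}$$

Let $U=U(S,j,r)$ be the smallest $u\ge1$ for which
$$\big|\|\xi\|_2^2-\mathrm{Tr}\,\Gamma\big|\le2\|\Gamma\|_F\sqrt u+2\|\Gamma\|_2u,\qquad|v^T\xi|\le\|v\|_2\sqrt{2\|\Gamma\|_2u},$$
$$|V_{r'}-1|\le2\sqrt{u/\nu_{r'}}+2u/\nu_{r'}\quad(r'=0,1).$$
Then $U$ is $\mathcal F_T$-measurable and $\mathbb P(U>u\mid\mathcal F_S)\le8e^{-u}$ for all $u\ge0$. Integration gives
$$\mathbb E(e^{U/2}\mid\mathcal F_S)\le9.\tag{7}$$

**Lemma 3.** Let $k=K_r(T)-K_r(S)$. There is $c_1>0$ such that, on $\mathcal E\cap\{U\le c_1n\}$,
$$|\tilde K_r(T)-\tilde K_r(S)-k|\le\frac k2+\frac Cn\Big\{(1+\rho^2)U+\sqrt{|T|U}\Big\},$$
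$$|\hat K_r(T)-\hat K_r(S)-k|\le\frac k2+\frac Cn\Big\{(1+\rho^2)U+|T|\Big\}.$$

*Proof of Lemma 3.* *Step 1: exact formulas.* The chain rule gives
$$k=\varphi(\tau)+\chi,\qquad\chi=(\beta_r-\beta_q)^TG_r(\beta_r-\beta_q)/\sigma_q^2.$$
The quantity $Q_r(S)$ is the class-$r$ average of the squared Mahalanobis distance to the fitted class $q$. Its increment is thus the class-$r$ average of $(x_j-\hat\beta_q^Tz)^2/\hat\sigma_q^2$. By the normal equations,
$$Q_r(T)-Q_r(S)=(\tau W_r+X)/W_q.$$
Also $|\hat\Sigma_{T,T}^{(r')}|=\hat\sigma_{r'}^2|\hat\Sigma_{S,S}^{(r')}|$. Therefore
$$\hat K_r(T)-\hat K_r(S)=\varphi(\tau W_r/W_q)+X/W_q.\tag{8}$$
For the corrected statistic, we obtain
$$\begin{aligned}\tilde K_r(T)-\tilde K_r(S)&=\frac{\tau W_r+X}{V_q}-\frac{Q_r(S)}{n_q}-1-\log\frac{\tau V_r}{V_q}\\&=\varphi(\tau V_r/V_q)+\frac{X-\mathrm{Tr}\,\Gamma+H}{V_q},\end{aligned}\tag{9}$$
where the second line uses (6) and
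$$H=\frac{\tau(d+1)(1-V_r)}{n_r}+\frac{1+(1-V_q)Q_r(S)}{n_q}.$$
The correction has subtracted $\mathrm{Tr}\,\Gamma$, the conditional mean of $\|\xi\|_2^2$.

*Step 2: the spectrum of $\Gamma$.* Put $e=(0,\delta_S^T)^T$. For $u=(u_0,u_1^T)^T$,
$$u^TG_ru=(u_0+u_1^T\mu_S^{(r)})^2+u_1^T\Sigma^{(r)}_{S,S}u_1\le Cu^TG_qu+2(u^Te)^2.$$
In addition, $e^TG_q^{-1}e=\delta_S^T(\Sigma_{S,S}^{(q)})^{-1}\delta_S\le\rho^2/m$. On $\mathcal E$, the matrix $\hat G_q^{-1/2}\hat G_r\hat G_q^{-1/2}$ is therefore bounded above by $CI$ plus a rank-one matrix of norm at most $C\rho^2$. It has the same eigenvalues as $\hat G_r^{1/2}\hat G_q^{-1}\hat G_r^{1/2}$. Hence
$$n\|\Gamma\|_2\le C(1+\rho^2),\qquad n\|\Gamma\|_F\le C(\sqrt{|T|}+\rho^2),\qquad n\,\mathrm{Tr}\,\Gamma\le C(|T|+\rho^2).\tag{10}$$

*Step 3: the error bounds.* Put $\varepsilon=\{(1+\rho^2)U+\sqrt{|T|U}\}/n$. For small $c_1$ and large $C_0$,
$$|V_{r'}-1|\le C\sqrt{U/n}\le0.1,\qquad|W_{r'}-1|\le C\sqrt{(U+|T|)/n}\le0.1.$$
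Using (6), (10), $|T|\le n$ and $U\ge1$, we get
$$|H|\le1/n_q+C\sqrt{U/n}\,\mathrm{Tr}\,\Gamma\le C\varepsilon.$$
On $\mathcal E$ we have $|\|v\|_2^2-\chi|\le0.1\chi$. Furthermore $2|v^T\xi|\le\|v\|_2^2/11+22\|\Gamma\|_2U$. With (10), these give
$$|X-\mathrm{Tr}\,\Gamma-\chi|\le0.2\chi+C\varepsilon.$$
The last term of (9) therefore differs from $\chi$ by at most $\chi/3+C\varepsilon$. The last term of (8) differs from $\chi$ by at most $\chi/3+C\varepsilon+C\,\mathrm{Tr}\,\Gamma$.

For $\omega\in[1/2,2]$, since $\tau\in[m/M,M/m]$,
$$|\varphi(\tau\omega)-\varphi(\tau)|=|(\tau-1)(\omega-1)+\varphi(\omega)|\le\varphi(\tau)/2+C(\omega-1)^2.\tag{11}$$
Apply (11) with $\omega=V_r/V_q$ in (9) and with $\omega=W_r/W_q$ in (8). Together with $\sqrt{|T|U}\le|T|+U$, this proves both inequalities. ∎

**Lemma 4.** With probability at least $1-Cp^{-2}$, every candidate $S$, with $a=|S^*\setminus S|$ and $b=|S\setminus S^*|$, satisfies
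$$\sum_r\hat\pi_r\{\tilde K_r(S^*)-\tilde K_r(S)\}\ge g(S)/4-C(a+b)\,w(s+b).\tag{12}$$
If $a=0$, the left side is also at most $Cb\,w(s+b)$. The same statements hold with $(\hat K_r,\bar w)$ in place of $(\tilde K_r,w)$.

*Proof of Lemma 4.* Let $T=S\cup S^*$ and $l=a+b$. We may assume $l\ge1$. Form one chain from $S$ to $T$ and another from $S^*$ to $T$, each adding one feature at a time in increasing order.

Let $U_1,U_2,\dots$ be the variables $U$ along either chain. Iterating (7) gives $\mathbb E\exp(\sum_iU_i/2)\le9^l\le p^{2l}$. Consequently,
$$\mathbb P\Big(\sum_iU_i>10\,l\log p\Big)\le p^{-3l}.$$
At most $p^l$ sets have a given value of $l$. Summing over $l$, both chains and both $r$, we find that all the sums are at most $10\,l\log p$, except with probability $5p^{-2}$.

On this event each $U_i\le20D\log p\le c_1n$, so on $\mathcal E$ Lemma 3 applies at every step. The population increments sum to $K_r(S^*)-K_r(S)$ along the first chain, and they vanish along the second. By the Cauchy–Schwarz inequality,
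$$\frac1n\sum_i\Big\{(1+\rho^2)U_i+\sqrt{|T|U_i}\Big\}\le Cl\,w(|T|).$$
Subtracting the two chains shows that $\tilde K_r(S^*)-\tilde K_r(S)$ differs from $K_r(S^*)-K_r(S)$ by at most
$$\tfrac12\{K_r(S^*)-K_r(S)\}+Cl\,w(s+b).$$
Now use $\hat\pi_r\ge\pi_r/2$. For $\hat K_r$, use the second inequality of Lemma 3, whose remainders sum to at most $Cl\,\bar w(|T|)$. ∎

**Completion of the proofs.** Let $P(d)$ be the penalty for a set of size $d$. For screening, Lemma 4 shows that the criterion at a candidate $S'\not\supseteq S^*$ exceeds the criterion at a candidate $S\supseteq S^*$ by at least
$$\Delta/4-CDw(D)-P(D),$$
with $\bar w$ in place of $w$ for RIC. For RICc, (5) gives $P(D)\le C\lambda Dw(D)$. For RIC, $P(D)\le3D^2c_n$. This proves part (i) of both theorems.

For part (ii), take a candidate $S\ne S^*$ of size $d=s-a+b$. We distinguish two cases.

*Case 1: $b\ge2a$.* Then $d-s\ge b/2>0$ and $s+b\le2d$. For RICc, the error in (12) is at most $Cb\,w(d)$, while (5) gives $P(d)-P(s)\ge c\lambda b\,w(d)$. The penalty dominates when $\lambda_0$ is large.

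For RIC, the error is at most $Cb\,\bar w(d)\le Cbd\,\bar w(s)/s$. The penalty increases by $c_n(d-s)(d+s+3)/2\ge c_nbd/4$. This dominates when $sc_n\ge C\bar w(s)$.

*Case 2: $b<2a$.* Then $a\ge1$, $s+b\le3s$ and $s-d\le a$. Proposition 2 gives $g(S)\ge ca\Delta$. For RICc, the error is at most $Ca\,w(s)$, and $P(s)-P(d)\le C\lambda a\,w(s)$. The gap dominates when $\Delta\ge C\lambda w(s)$.

For RIC, the error is at most $Ca\,\bar w(s)$, and $P(s)-P(d)\le3asc_n$. The gap dominates under the conditions of Theorem 2(ii).

In both cases the criterion is strictly larger at $S$ than at $S^*$. ∎

### A.5 Proof of Theorem 4

We use the second-moment method with random signs (Ingster and Suslina, 2003). Put $k=s-1$, $A=\{1,\dots,k\}$ and $e=k^{-1/2}(1,\dots,1)^T\in\mathbb R^k$. Let $z\sim N(0,I_k)$ and the standard normal variables $\varepsilon_i$ be independent of one another and of $y$. Under a reference law $P_0$, set
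$$x_A=y\rho e+\sqrt{1+y}\,z,\qquad x_i=\varepsilon_i\quad(i\notin A).$$
For $j\notin A$, the law $P_{j,\beta}$ replaces $x_j$ by $\beta^Tz+\varepsilon_j$. We take $\beta\in\{\pm\alpha/\sqrt k\}^k$, with one of two priors:

(a) $\alpha^2=\log p/(16n)$ and $\beta=\alpha e$;

(b) $\alpha^2=\sqrt{k\log p}/(16n)$, with independent uniform signs.

Choose (a) if $(1+\rho^2)\log p\ge\sqrt{s\log p}$, and (b) otherwise. In both cases $\alpha\le1/4$.

*The models belong to the class.* The map $(z,\varepsilon_j)\mapsto(z,\beta^Tz+\varepsilon_j)$ has singular values in $[3/4,5/4]$. The covariance eigenvalues thus lie in $[1/2,4]$. The mean difference is $\rho e$ on $A$ and zero elsewhere. On $A\cup\{j\}$ the precision matrix is
$$\begin{pmatrix}(I_k+\beta\beta^T)/(1+r)&-\beta/\sqrt{1+r}\\-\beta^T/\sqrt{1+r}&1\end{pmatrix},$$
and the remaining features are independent standard normals. Hence $S^*=A\cup\{j\}$. By the choice of prior,
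$$\gamma_j^2\ge(1-2^{-1/2})^2\alpha^2+\rho^2(\beta^Te)^2\ge cw(s).$$
For $i\in A$, using $n\ge s\log p$,
$$\gamma_i^2\ge\tfrac14+\rho^2(1-\alpha^2)^2/k\ge cw(s).$$
Proposition 2 gives $\Delta\ge cw(s)$.

*The second moment.* Let $\bar P_j$ be the prior mixture of $P_{j,\beta}^{\otimes n}$, and let $J$ be the second moment of $d\bar P_j/dP_0^{\otimes n}$ under $P_0^{\otimes n}$. It does not depend on $j$. For two independent prior draws $\beta,\beta'$, put $u=\beta^T\beta'$, so that $|u|\le\alpha^2$. For one observation,
$$\int\frac{dP_{j,\beta}}{dP_0}\frac{dP_{j,\beta'}}{dP_0}\,dP_0=\mathbb E_z\exp\{(\beta^Tz)(\beta'^Tz)\}=\{(1-u-\alpha^2)(1-u+\alpha^2)\}^{-1/2}.$$
Since $-\log(1-t)\le t+t^2$ for $|t|\le1/2$, this is at most $\exp(u+2\alpha^4)$. Therefore $J\le e^{2n\alpha^4}\mathbb Ee^{nu}$.

Under (a), this gives $J\le p^{9/128}$. Under (b),
$$\mathbb Ee^{nu}=\cosh^k(n\alpha^2/k)\le\exp\{n^2\alpha^4/(2k)\}=p^{1/512},\qquad2n\alpha^4\le1/128.$$
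In both cases $J\le p^{1/2}$.

The $N=p-k\ge p/2$ events $E_j=\{\hat S=A\cup\{j\}\}$ are disjoint. Two applications of the Cauchy–Schwarz inequality yield
$$\frac1N\sum_{j\notin A}\bar P_j(E_j)\le\frac1N\sum_{j\notin A}\sqrt{J\,P_0^{\otimes n}(E_j)}\le\sqrt{J/N}\le2p^{-1/4}.$$
The left side is an average of success probabilities over models in the class. ∎

### A.6 Proof of Proposition 3

Take $\mu^{(0)}=0$, $\mu^{(1)}=(\rho,0,\dots,0)^T$ and $\Sigma^{(0)}=I_p$. Consider two models:
$$\text{(I)}\ \ \Sigma^{(1)}=\mathrm{diag}(4I_s,I_{p-s}),\qquad\text{(II)}\ \ \Sigma^{(1)}=\mathrm{diag}\big(2I_{s-1},\,1+\sqrt{s/n},\,I_{p-s}\big).$$
Both have $S^*=\{1,\dots,s\}$. An independent feature with variance ratio $t$ contributes $(t-1)^2/(2t)$ to $-\mathrm{RIC}$, plus a nonnegative term for its mean difference. Both models therefore belong to $\Theta(s,\rho,s/(3n))$ for large $n$.

Apply (8) with $(S,j)=(S^*,s+1)$ in model (I), and with $(S,j)=(S^*\setminus\{s\},s)$ in model (II). Let $\kappa$ be the variance ratio on $S$, which is $4$ or $2$, respectively. In both cases $v=0$, $\tau-1=O(\sqrt{s/n})$, and
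$$W_{r'}-1=O_p(n^{-1/2}+s/n)=o_p(\sqrt{s/n}).$$
The identity in (11) gives $\varphi(\tau W_r/W_q)=\varphi(\tau)+o_p(s/n)$.

Since $s=o(n)$, the singular value bound in Section A.4 gives $\|G_r^{-1/2}\hat G_rG_r^{-1/2}-I\|_2=o_p(1)$ for this single set $S$. By (6), (10) and $\rho^2=o(s)$,
$$\sum_r\hat\pi_r\mathrm{Tr}\,\Gamma=\{2+\kappa+\kappa^{-1}+o_p(1)\}\frac sn,\qquad\|\Gamma\|_F=o_p(s/n),$$
where $\Gamma$ is computed for the corresponding $r$. In particular, $X=\mathrm{Tr}\,\Gamma+o_p(s/n)$.

In model (I), adding the noise feature thus lowers the unpenalized criterion by $\{6.25+o_p(1)\}s/n$ and raises the penalty by $c_n(s+2)$. In model (II), adding the last signal lowers it by $\{4.5+0.5+o_p(1)\}s/n$ and raises the penalty by $c_n(s+1)$.

If $nc_n\le5.5$, then $S^*\cup\{s+1\}$ is preferred to $S^*$ in model (I) with probability tending to one. If $nc_n>5.5$, then $S^*\setminus\{s\}$ is preferred to $S^*$ in model (II) with probability tending to one. ∎
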